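# Exact Conditional Minimax Bounds in Partly Linear Models at and below Smoothness d/2

Claude

*Autonomous unpublished manuscript*

Consider the model $E(Y\mid X,B)=\alpha B+m(X)$, where $X\in[0,1]^d$ and $m$ ranges over a Hölder ball of order $p$. We study minimax inference on $\alpha$ conditionally on a random design. The errors are normal with a known, possibly nonconstant variance, $B$ is bounded, and the design distribution satisfies continuity and nondegeneracy conditions. For every $p<d/2$ we find the asymptotic minimax mean squared error over all estimates, constant included. It is determined by a new information functional and a one-dimensional white noise problem. For $p=d/2$ the rate is root-$n$, but the minimax risk stays strictly above the semiparametric information bound. In that case a variational problem on a Poisson process gives the exact limits of the minimax linear risk and of the best power of one-sided tests.

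*AMS subject classifications:* primary 62G08, 62C20; secondary 62G20, 60G55.

*Key words and phrases:* partly linear models, conditional minimax risk, exact constant, close pairs, Poisson process, Hölder interpolation.

## 1. INTRODUCTION

Suppose that a response $Y$ depends on a scalar regressor $B$ and a covariate $X\in\mathbb R^d$ through

$$E(Y\mid X,B)=\alpha B+m(X),\tag{1.1}$$

where $\alpha$ is the parameter of interest and the unknown function $m$ has smoothness $p$. Hamilton and Truong [10] combined the partial regression method of Speckman [16] with local linear smoothing. They worked conditionally on the design and allowed heteroscedastic errors and a merely continuous design density. Their smoother was chosen partly because it has the best constant among linear estimates of a regression function (Fan [7]). Their root-$n$ theory concerns $p=d=2$, and their Remark 3 extends it to $p>d/2$.

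That remark raises two questions. Does the restriction $p>d/2$ belong to the method or to the problem? When it fails, what is the best accuracy, constant included? We study these questions for the conditional minimax criterion, in which the observed design is held fixed and the risk is maximized over $\alpha$ and a Hölder ball for $m$.

This criterion has a developed finite-sample theory. Following Sacks and Ylvisaker [15] and Heckman [11], Donoho [6] expressed the minimax linear risk through a modulus of continuity, and Armstrong and Kolesár [1] did the same for one-sided inference. Under a random design the modulus is the value of a random convex program in $n$ variables, and the difficulty is to evaluate it. Hirshberg and Wager [12] and Kong [13] give conditions under which minimax weights lead to the usual semiparametric bound. For average treatment effects, Armstrong and Kolesár [2] showed that conditional root-$n$ inference fails when $p<d/2$.

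At low smoothness, unusually close observations are known to improve unconditional rates. Robins *et al.* [14] used them for Hölder exponents at most one. Aronow and Lopatto [3] used corrected response differences to find the minimax exponent for a constant error variance when $p>1$. We borrow both ideas. Those results concern rates, and we know of no earlier evaluation of the constant for $\alpha$ when $p\le d/2$.

Under Conditions 1–4 below, there are three regimes.

* For $p<d/2$, the conditional minimax risk over all estimates is asymptotic to $r_\kappa(n^\beta\mathcal I)^{-2/(\kappa+2)}$, where $\kappa=d/\min(p,1)$ and $\beta=1+\max(p,1)$. The number $r_\kappa$ depends only on $\kappa$. The functional $\mathcal I$ replaces the Fisher information. It involves the $\beta$th power of the design density and a moment of order $\kappa+2$ of $B$.
* For $p=d/2$, the risk has order $1/n$ but stays above the bound of Chamberlain [4]. We obtain exact limits for linear estimates and for arbitrary one-sided tests. For arbitrary estimates we locate the risk within a factor $5/4$.
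* For $p>d/2$, Chamberlain's bound is the exact answer.

For bounded second derivatives, the class used in [10], this means efficiency when $d\le3$, an inefficient root-$n$ rate when $d=4$, and the rate $n^{-3/(d+2)}$ when $d\ge5$.

Section 2 constructs the statistics that are optimal for $p<d/2$. Section 3 states the theorems, and Section 4 proves them.

## 2. METHOD

Fix $p>0$ and $L>0$. Put $\ell=\lceil p\rceil-1$ and $\gamma=p-\ell\in(0,1]$. For $g\in C^\ell(\mathbb R^d)$ set

$$[g]=\sup_{x\ne y}\frac{|D^\ell g(x)-D^\ell g(y)|}{|x-y|^\gamma},$$

where $|\cdot|$ is the Euclidean norm or the induced operator norm. Thus for $p=2$, the inequality $[g]\le L$ bounds the Hessian by $L$. Let $U_R$ be the open ball of radius $R$ about the origin, and keep $\kappa$ and $\beta$ as above.

The data $(X_i,B_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,B,Y)$, and $\sigma_i^2=\sigma^2(B_i,X_i)$ is the conditional variance of $Y_i$. We magnify the design by setting $x_i=n^{1/d}X_i$. Given a target accuracy $a>0$, put

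$$\varepsilon=an^{p/d}/L,\qquad \delta=\varepsilon^{\kappa/d}.$$

Functions on the two scales correspond through

$$m(x)=(a/\varepsilon)\,g(n^{1/d}x),\qquad [m]=L[g].\tag{2.1}$$

Let $A,R\ge1$, and write $\Lambda^R=\{0\}\cup(\Lambda\cap U_R)$ for a locally finite set $\Lambda$. A pair $e=(i,j)$ with $i<j$ has *base* $x_i$, displacement $z_e=x_j-x_i$, and surroundings $\Lambda_e=\{x_k-x_i:k\ne i,j\}$. We call the pair

* *close* if $|z_e|\le A\delta$;
* *clean* if it is close and the points of $\Lambda_e^R$ are at least $1/A$ apart;
* *selected* if it is clean and no other close pair has its base within $(2+2^{1/\gamma})R$ of $x_i$.

We always take $\delta$ so small that $A^2\delta\le1/2$. Define

$$H^+(z,\Lambda)=\sup\{g(z):[g]\le1,\ g=0\text{ on }\Lambda^R\},$$

with the convention that $H^+=\infty$ if a nonzero polynomial of degree at most $\ell$ vanishes on $\Lambda^R$. Otherwise $H^+$ is finite, and there are coefficients $c_y$ such that

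$$\Big|g(z)-\sum_{y\in\Lambda^R}c_yg(y)\Big|\le H^+(z,\Lambda)\,[g]\quad\text{whenever }[g]<\infty.\tag{2.2}$$

To obtain them, extend $g\mapsto g(z)$ from the functions vanishing on $\Lambda^R$ by the Hahn–Banach theorem. The extension differs from $g(z)$ by a combination of evaluations on $\Lambda^R$. We use the coefficient vector of least Euclidean norm.

For a selected pair, apply (2.2) with $(z_e,\Lambda_e)$. Let $\Delta_eY=Y_j-\sum_yc_yY_{k(y)}$, where $x_{k(y)}=x_i+y$, and define $\Delta_eB$ in the same way. Discard the pair if $H^+=\infty$ or $\Delta_eB=0$. Otherwise put

$$Z_e=\frac{\Delta_eY}{a\Delta_eB},\qquad w_e^+=\frac{H^+(z_e,\Lambda_e)}{\varepsilon|\Delta_eB|},\qquad \tau_e^+=\frac{a^2(\Delta_eB)^2}{\sigma_j^2+\sum_yc_y^2\sigma_{k(y)}^2}.$$

Different selected pairs use disjoint observations. Given the design, the $Z_e$ are therefore independent estimates of $\alpha/a$, with absolute bias at most $w_e^+$ when $[m]\le L$, and with variance $1/\tau_e^+$. When $p\le1$, plain differences $Y_j-Y_i$ satisfy (2.2).

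Our linear estimate is

$$\hat\alpha=a\,\frac{\sum_e\tau_e^+(t_\kappa-w_e^+)_+Z_e}{\sum_e\tau_e^+(t_\kappa-w_e^+)_+},\qquad t_\kappa=\Big\{\frac{(\kappa+1)(\kappa+2)}{\kappa}\Big\}^{1/(\kappa+2)},\tag{2.3}$$

with $0/0=0$. The optimal nonlinear estimate is built from the same contrasts in subsection 4.1.

## 3. RESULTS

The first condition specifies the parameter set.

*Condition 1.* $\alpha\in\mathbb R$ and $[m]\le L$.

The next two conditions describe the design. They require no derivatives of the density or of $E(B\mid X)$.

*Condition 2.* $X$ takes values in $[0,1]^d$ and has a density $f$ that is continuous and positive there.

*Condition 3.* $B$ is bounded, $E\operatorname{var}(B\mid X)>0$, and $\sigma^2(b,x)$ is bounded away from zero and infinity. The conditional law $\nu_x$ of $(B,\sigma^2(B,X))$ given $X=x$ is weakly continuous in $x$.

Normality, imposed in the last condition, is not needed for the statements about linear estimates.

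*Condition 4.* Given $(X,B)$, the response is normal with mean (1.1) and known variance $\sigma^2(B,X)$.

Let $E_n$ denote expectation given $(X_i,B_i)_{i\le n}$, and define

$$\mathcal R_n=\inf_{\tilde\alpha}\ \sup_{\alpha\in\mathbb R,\,[m]\le L}E_n(\tilde\alpha-\alpha)^2.$$

Let $\mathcal R_n^{\rm lin}$ be the same quantity for estimates $\sum_ic_iY_i$ with design-dependent weights. Fix $c_0\in\mathbb R$, and let $\Phi$ be the standard normal distribution function. Among all tests of $\alpha\le0$ with conditional size at most $\Phi(-c_0)$, let $\Pi_n(a)$ be the largest conditional power that can be guaranteed over $\alpha\ge a$ and $[m]\le L$.

These quantities are linked to

$$J_n(a)=\inf_{[m]\le L}\sum_{i=1}^n\sigma_i^{-2}\{aB_i-m(X_i)\}^2$$

by the following known finite-sample relations:

$$\mathcal R_n^{\rm lin}=\sup_{a>0}\frac{a^2}{1+J_n(a)},\qquad \tfrac45\mathcal R_n^{\rm lin}\le\mathcal R_n\le\mathcal R_n^{\rm lin},\tag{3.1}$$

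$$\Pi_n(a)=\Phi\{2J_n(a/2)^{1/2}-c_0\},\tag{3.2}$$

$$\mathcal R_n\ge\frac{a^2}{\pi^2+J_n(a)}.\tag{3.3}$$

Relation (3.1) is Donoho's theorem [6] for a linear functional on a convex, centrally symmetric parameter set. Relation (3.2) is the maximin power for two convex sets of normal means at standardized distance $2J_n(a/2)^{1/2}$; see [1]. Relation (3.3) is the van Trees inequality [9] with the cosine-squared prior on the segments $\{s(a,-m):|s|\le1\}$.

Two constants enter the first theorem. For $p\le1$, let $V_{d,p}$ be the volume of $U_1$. For $p>1$, let $\Lambda$ be a Poisson process of unit intensity on $\mathbb R^d$, and put

$$h(z,\Lambda)=\sup\{z'Dg(0):[g]\le1,\ g=0\text{ on }\Lambda\cup\{0\}\},\qquad V_{d,p}=E\operatorname{vol}\{z:h(z,\Lambda)\le1\}.$$

The function $h$ measures how far the values on $\Lambda\cup\{0\}$ leave the gradient undetermined. Such sets of admissible derivatives are central in Fefferman's work on Whitney's extension problem [8].

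The second constant comes from observing

$$dZ(s)=\{t+b(s)\}\,ds+dW(s),\qquad |b(s)|\le s^{1/\kappa},\quad s>0,\tag{3.4}$$

where $W$ is Brownian motion and $b$ is unknown. Let $r_\kappa(T)$ be the minimax mean squared error for $t$ when $|t|\le T$, and let $r_\kappa=\lim_{T\to\infty}r_\kappa(T)$.

With $(B,\sigma^2)$ and $(\bar B,\bar\sigma^2)$ drawn independently from $\nu_x$ under $E_x$, define

$$\mathcal I=\frac{V_{d,p}}{2L^\kappa}\int f(x)^\beta\,E_x\frac{|B-\bar B|^{\kappa+2}}{\sigma^2+\bar\sigma^2}\,dx,\qquad a_n=(n^\beta\mathcal I)^{-1/(\kappa+2)}.\tag{3.5}$$

Thus $a_n$ has order $n^{-2p/(2p+d)}$ for $p\le1$ and order $n^{-(p+1)/(d+2)}$ for $p>1$. All limits of design-dependent quantities below are in probability.

**THEOREM 1.** *Assume Conditions 1–4 and $p<d/2$. Then $V_{d,p}$, $\mathcal I$ and $r_\kappa$ are finite and positive, and*

$$\frac{\mathcal R_n}{a_n^2}\to r_\kappa,\qquad \frac{\mathcal R_n^{\rm lin}}{a_n^2}\to\frac{\kappa}{\kappa+2}\,t_\kappa^2.$$

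*The second limit is attained by (2.3) with $a=a_n$ and suitable $A,R\to\infty$. For each $t>0$,*

$$J_n(ta_n)\to J_\kappa(t)=\frac{2t^{\kappa+2}}{(\kappa+1)(\kappa+2)},\qquad \Pi_n(ta_n)\to\Phi\{2J_\kappa(t/2)^{1/2}-c_0\}.$$

The proof, in subsection 4.1, shows that a vanishing fraction of the sample carries all the information that matters for the minimax problem. Apart from a negligible set, the signal $\alpha B_i$ at every observation outside the close pairs can be cancelled exactly by a single admissible $m$.

At $p=d/2$ a positive fraction of the sample is informative, and the constraints on $m$ no longer separate into pairs. For a finite set $\Xi$ of points $y_i$ with marks $(b_i,s_i^2)$, put

$$\mathcal E(\Xi;t,L)=\inf_{[g]\le L}\sum_is_i^{-2}\{tb_i-g(y_i)\}^2.$$

Let $\Xi_x^R$ be a Poisson process of intensity $f(x)$ on $[0,R)^d$ with independent marks from $\nu_x$. Define

$$J(t)=\int\lim_{R\to\infty}R^{-d}E\,\mathcal E(\Xi_x^R;t,L)\,dx.\tag{3.6}$$

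Chamberlain's information for $\alpha$ is

$$I=E\frac{\{B-u_*(X)\}^2}{\sigma^2(B,X)},\qquad u_*(x)=\frac{E_x(B\sigma^{-2})}{E_x(\sigma^{-2})}.$$

**THEOREM 2.** *Assume Conditions 1–4 and $p=d/2$. The limit in (3.6) exists, and for each $t>0$,*

$$J_n(tn^{-1/2})\to J(t),\qquad \Pi_n(tn^{-1/2})\to\Phi\{2J(t/2)^{1/2}-c_0\}.$$

*In addition,*

$$n\mathcal R_n^{\rm lin}\to\sup_{t>0}\frac{t^2}{1+J(t)}<\infty,$$

*and for every $L>0$ there is $c>0$ such that $P(n\mathcal R_n\ge I^{-1}+c)\to1$.*

Subsection 4.2 contains the proof. It uses the block method for Euclidean functionals [17] and a cutoff argument of the kind used in stochastic homogenization [5]. The remaining case has the answer expected from [4, 12, 13]. We include it, with a short proof in subsection 4.3, to locate the threshold under the same conditions.

**THEOREM 3.** *Assume Conditions 1–4 and $p>d/2$. Then $J_n(tn^{-1/2})\to t^2I$ for each $t>0$, and both $n\mathcal R_n$ and $n\mathcal R_n^{\rm lin}$ tend to $I^{-1}$.*

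*Further Remarks.* 1. Under Conditions 1–4, $n\mathcal R_n\to I^{-1}$ if and only if $p>d/2$. In this sense the restriction in [10] belongs to the problem, and smoothness of $E(B\mid X)$ does not remove it.

2. Suppose that $\nu_x$ does not depend on $x$. Then $I$ does not depend on $f$, whereas $\mathcal I$ is proportional to $\int f^\beta$. By Jensen's inequality, the uniform design is then the least informative one for $p<d/2$.

3. For $p<d/2$, linear estimates with conditional variance of order $1/n$, as sought in partial regression, miss even the optimal rate. Finite maximum bias requires $\sum c_iB_i=1$, so $\sum|c_i|$ is bounded below. If $n\sum c_i^2=O_p(1)$, the points $x_i$ with a neighbor within distance $\eta$ contribute only $O_p(\eta^{d/2})$ to $\sum|c_i|$, by the Cauchy–Schwarz inequality. Bumps of radius $\eta/2$ at the other points, with the signs of the $c_i$, produce a bias of order at least $n^{-p/d}$. But $a_n=o(n^{-p/d})$.

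4. The least favorable $m$ here may depend on the design. If the risk is averaged over the design before being maximized, smoothness of $E(B\mid X)$ can give faster rates [14, 18]. We make no claim about that criterion. Nor do we prove that $n\mathcal R_n$ converges when $p=d/2$; there it is bracketed by (3.1) and Theorem 2.

## 4. PROOFS

Seven lemmas precede the proofs of the theorems. Constants $C,c>0$ depend only on the model unless other fixed parameters are indicated. Put $f_0=\min f$ and $f_1=\max f$. Fix a smooth function $\phi:\mathbb R^d\to[0,1]$ that equals one on $U_{1/2}$ and vanishes outside $U_1$.

We use the following elementary Poisson approximation. Let $x$ be interior to $[0,1]^d$, and take a window of fixed size at bounded distance from $n^{1/d}x$. After translation, the points $x_i$ in the window converge in total variation to a Poisson process of intensity $f(x)$. Given these points, their marks $(B_i,\sigma_i^2)$ converge weakly to independent draws from $\nu_x$. Omitting two observations does not affect these statements.

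Call a cube $Q$ of side $\rho\ge1$ *regular* for a point set if it contains at most $2f_1\rho^d$ of the points and

$$\sum_{y\in Q}P(y)^2\ge\frac{f_0}2\int_QP^2$$

for all polynomials $P$ of degree at most $\ell$, where the sum is over those points. Bernstein's inequality for the entries of the Gram matrix gives

$$P(Q\text{ is not regular})\le C\exp(-c\rho^d).\tag{4.1}$$

This holds for Poisson processes with intensity in $[f_0,f_1]$, and for the magnified design when $Q\subset[0,n^{1/d}]^d$.

**LEMMA 1.** (a) *Let $0\le\chi\le1$ be smooth, with $|D^j\chi|\le CS^{-j}$ for $j\le\ell+1$. If $[g]\le1$ and $|D^jg|\le\eta S^{p-j}$ on the support of $\chi$ for $j\le\ell$, then $[\chi g]\le1+C\eta$ and $|D^\ell(\chi g)|\le C\eta S^\gamma$.*

(b) *Let $[g_k]\le b$ for finitely many functions. If they vanish outside disjoint open balls, then $[\sum g_k]\le2b$. If their supports are at least $S$ apart and $|D^\ell g_k|\le bS^\gamma/2$, then $[\sum g_k]\le b$.*

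(c) *On a regular cube $Q$ of side $\rho$, for $j\le\ell$,*

$$\sup_Q|D^jg|\le C\rho^{-j}\Big\{[g]\rho^p+\Big(\rho^{-d}\sum_{y\in Q}g(y)^2\Big)^{1/2}\Big\}.$$

*Proof.* (a) Leibniz's rule gives $D^\ell(\chi g)=\chi D^\ell g+K$, where $|K|\le C\eta S^\gamma$ and $|DK|\le C\eta S^{\gamma-1}$. Hence $K$ has $\gamma$-Hölder constant at most $C\eta$. For the first term we may assume that $y$ lies in the support of $\chi$, and then

$$|\chi(x)D^\ell g(x)-\chi(y)D^\ell g(y)|\le|x-y|^\gamma+|\chi(x)-\chi(y)|\,\eta S^\gamma\le(1+C\eta)|x-y|^\gamma.$$

(b) At most two summands contribute to a difference at two points. In the second case at most one contributes when $|x-y|<S$, and the supremum bound applies when $|x-y|\ge S$.

(c) The Taylor polynomial $P$ of $g$ at the center of $Q$ satisfies $|D^j(g-P)|\le C[g]\rho^{p-j}$ on $Q$. Regularity bounds $(\rho^{-d}\int_QP^2)^{1/2}$ by a multiple of the expression in braces. Equivalence of norms on polynomials gives the same bound for $\rho^j\sup_Q|D^jP|$. ∎

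In Lemmas 2–4 we assume $p<d/2$. The counterpart of $H^+$ for lower bounds is

$$H^-(z,\Lambda)=\sup\{g(z):[g]\le1,\ g=0\text{ on }\Lambda^R\text{ and outside }U_R\}.$$

This supremum is attained, by the Arzelà–Ascoli theorem. For $p>1$, define $h_R^\pm$ by replacing $g(z)$ with $z'Dg(0)$ in $H^\pm$, retaining the convention about infinite values. For $p\le1$, put $h_R^\pm=h=|z|^p$. Since $\varepsilon=\delta^{\min(p,1)}$, for fixed $z$ and $\Lambda$ we have

$$H^\pm(\delta z,\Lambda)/\varepsilon\to h_R^\pm(z,\Lambda)\qquad(\delta\to0).\tag{4.2}$$

For $p\le1$ this follows from the function $x\mapsto(|\delta z|^p-|x-\delta z|^p)_+$. For $p>1$, except in the infinite case, the admissible functions have bounded Taylor polynomials at zero. Thus $g(\delta z)=\delta z'Dg(0)+O(\delta^{\min(p,2)})$ uniformly over them.

We also need an explicit lower bound for $h_1^-$. Suppose $p>1$. Let $y_1,\dots,y_d$ be the points of $\Lambda$ nearest to zero, in order, and put $\rho_k=\min(|y_k|,1)$. Choose an orthonormal basis with $e_k$ perpendicular to $y_1,\dots,y_{k-1}$. The function

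$$g_k(x)=(e_k'x)\,\phi(x/\rho_k)\tag{4.3}$$

vanishes on $\Lambda\cup\{0\}$ and satisfies $[g_k]\le C\rho_k^{1-p}$. Set

$$q(z,\Lambda)=\max_k\rho_k^{p-1}|e_k'z|,\qquad G=\prod_{k=1}^d\rho_k^{1-p}.$$

For $p\le1$ set $q=|z|^p$ and $G=1$. In both cases,

$$h_1^-\ge cq,\qquad q(z,\Lambda)\ge\frac{|z|^{\min(p,1)}}{\sqrt d\,G},\qquad \operatorname{vol}\{q\le s\}\le CGs^\kappa,\qquad EG^2\le C.\tag{4.4}$$

The last inequality holds for Poisson intensities at most $f_1$, and for the surroundings of a sample pair given its two locations. Indeed, for $p>1$ we have $G\le\prod_{y\in\Lambda\cap U_1}|y|^{1-p}$. Therefore $EG^2\le\exp(f_1\int_{U_1}|y|^{2-2p}dy)$, which is finite because $2p<d$.

**LEMMA 2.** *We have $0<V_{d,p}<\infty$. If $\Lambda$ is Poisson with intensity $\lambda\in[f_0,f_1]$, then $E\operatorname{vol}\{h_R^\pm\le1\}$ is bounded uniformly in $\lambda$ and $R\ge1$, and tends to $\lambda^{\beta-2}V_{d,p}$ as $R\to\infty$.*

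*Proof.* Only $p>1$ needs an argument. Clearly $h_1^-\le h_R^-\le h\le h_R^+$, so (4.4) gives an integrable bound for all the volumes.

Almost surely some $\Lambda^{R_0}$ determines polynomials of degree $\ell$. Functions with $[g]\le1$ that vanish on it form a compact family for local $C^\ell$ convergence. Hence $h$ is a finite seminorm and $h_R^+\downarrow h$. In particular $V_{d,p}>0$.

By (4.1) and the Borel–Cantelli lemma, for all large integers $R$ the closure of $U_R$ is covered by regular cubes of side $R^{1/2}$. If $g$ is admissible for $h$, Lemma 1(c) gives

$$|D^jg|\le CR^{(p-j)/2}\le CR^{-\gamma/2}R^{p-j}$$

there. Lemma 1(a) with $\chi=\phi(\cdot/R)$ yields $h_R^-\ge h/(1+CR^{-\gamma/2})$. Thus $h_R^-\uparrow h$.

The set $\{h=1\}$ has volume zero by homogeneity, so both expected volumes converge to $E\operatorname{vol}\{h\le1\}$. Finally, $h(z,\lambda^{-1/d}\Lambda)=\lambda^{(1-p)/d}h(z,\Lambda)$, which gives the factor $\lambda^{p-1}$. ∎

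It follows that $0<\mathcal I<\infty$. We now take $a=a_n$. Since $p<d/2$,

$$\varepsilon\to0,\qquad n\delta^d=n\varepsilon^\kappa=(\mathcal IL^\kappa)^{-1}a_n^{-2}.\tag{4.5}$$

For fixed $A$ and $R$, counting triples and quadruples of observations shows that

$$E\,\#\{\text{clean pairs that are not selected}\}=O(n\delta^{2d})=o(a_n^{-2}).\tag{4.6}$$

The next lemma excludes every source of information other than close pairs, including small clusters and nearly collinear points.

**LEMMA 3.** *Fix $\eta>0$ and $R\ge1$, and let $A$ be sufficiently large. There is a design-dependent set of indices $\mathcal G$ with the following properties.*

(a) *If $|v_i|\le\varepsilon$ on $\mathcal G$ and $v_i=0$ elsewhere, then some $g$ with $[g]\le C\eta$ satisfies $g(x_i)=v_i$ for all $i$.*

(b) *For large $n$, the expected number of indices belonging neither to $\mathcal G$ nor to a selected pair is at most $\eta a_n^{-2}$.*

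*Proof.* Given $i$, let $x_j$ be the nearest neighbor of $x_i$. Put $z=x_i-x_j$ and $\Lambda=\{x_k-x_j:k\ne i,j\}$. Let $q_i=q(z,\Lambda)$ if $|z|<1/2$, and $q_i=1$ otherwise.

There is a function $\psi_i$, supported within distance 2 of $x_i$, such that

$$\psi_i(x_k)=1\{k=i\},\qquad[\psi_i]\le C/q_i.$$

The bump $\phi\{(x-x_i)/\min(|z|,1)\}$ has these properties unless $p>1$, $|z|<1/2$, and the maximum defining $q$ is attained at an index $k$ with $\rho_k>2|z|$. In that case take $\psi_i(x)=g_k(x-x_j)/(e_k'z)$, with $g_k$ from (4.3).

Let $N_i$ count the design points within distance 4 of $x_i$, including $x_i$. Set

$$\mathcal G=\{i:q_i\ge\varepsilon N_i/\eta\},\qquad g=\sum_{i\in\mathcal G}v_i\psi_i.$$

If $N$ design points lie within distance 2 of a location, each of them has $N_i\ge N$. The sum of $|v_i|[\psi_i]$ over those points is therefore at most $C\eta$. Applying this at the two locations in the definition of $[g]$ proves (a).

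For (b), an index outside $\mathcal G$ with $|z|\ge1/2$ has $N_i>\eta/\varepsilon$. This has probability $o(\varepsilon^\kappa)$, because $N_i$ has bounded moments of all orders. Every other index outside $\mathcal G$ satisfies, for some $j$,

$$q(z,\Lambda)<\varepsilon N'/\eta,\qquad N'=2+\#(\Lambda\cap U_5).\tag{4.7}$$

For fixed $i$ and $j$, let $\Omega_A$ be the event that the points of $\Lambda^{R+1}$ are at least $2/A$ apart and $\sqrt d\,GN'/\eta\le A^{\min(p,1)}$. Neither $\Omega_A$, $G$ nor $N'$ depends on $x_i$. Also $P(\Omega_A^c)\to0$ as $A\to\infty$, uniformly in $n$.

On $\Omega_A$, (4.4) and (4.7) imply $|z|\le A\delta$. For large $n$ the pair is then clean, whichever endpoint is its base. Since $x_i$ has density at most $f_1/n$, the expected number of ordered pairs satisfying (4.7) outside $\Omega_A$ is at most

$$Cn(\varepsilon/\eta)^\kappa E\{GN'^{\,\kappa}1_{\Omega_A^c}\}\le Cn(\varepsilon/\eta)^\kappa P(\Omega_A^c)^{1/4}.$$

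Here we used (4.4) and Hölder's inequality. Choose $A$ large and apply (4.5) and (4.6). ∎

For a clean pair with $B_i\ne B_j$, put

$$w_e^-=\frac{H^-(z_e,\Lambda_e)}{\varepsilon|B_j-B_i|},\qquad\tau_e^-=\frac{a_n^2(B_j-B_i)^2}{\sigma_i^2+\sigma_j^2}.$$

Define $F_n^\pm(w)=\sum_e\tau_e^\pm1\{w_e^\pm\le w\}$, summing over the selected pairs for which the terms are defined.

**LEMMA 4.** *There are sequences $A_n,R_n\to\infty$ and $\eta_n\to0$, with $\varepsilon A_n^p\to0$ and $\delta A_n^2\to0$, for which the conclusions of Lemma 3 hold and*

$$F_n^\pm(w)\to w^\kappa\qquad\text{for every }w>0.$$

*Proof.* First fix $A$, $R$ and $w$, and allow constants to depend on them. For a clean pair, insert $\phi(Ax)$ and $\phi\{2A(x-y)\}$ in (2.2). This shows that the coefficient at zero is $1+O(H^+)$ and that the others, which are bounded in number, are $O(H^+)$.

If $w_e^+\le w$, then $H^+\le C\varepsilon(1+H^+)$, so $H^+=O(\varepsilon)$. Whenever $H^+=O(\varepsilon)$, we have $\Delta_eB=B_j-B_i+O(\varepsilon)$, and the denominator of $\tau_e^+$ is $\sigma_i^2+\sigma_j^2+O(\varepsilon)$. Thus each term of $F_n^\pm(w)$ is $O(a_n^2)$. By (4.6), we may sum over all clean pairs.

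To compute the mean, condition on $X_i=x$ and substitute $z_e=\delta z$. There are $\binom n2$ pairs, and $z$ has density $(\delta^d/n)f(x+n^{-1/d}\delta z)$. The Poisson approximation, (4.2), (4.5) and bounded convergence show that the mean tends to

$$\frac1{2\mathcal IL^\kappa}\int f(x)^2E_x\Big[\frac{(B-\bar B)^2}{\sigma^2+\bar\sigma^2}\,1_{S_A}\operatorname{vol}\{|z|\le A:h_R^\pm(z,\Lambda)\le w|B-\bar B|\}\Big]dx.\tag{4.8}$$

Here $\Lambda$ is an independent Poisson process of intensity $f(x)$, and $S_A$ is the event that $\Lambda^R$ is $1/A$-separated. The indicator causes no difficulty: its boundary has volume zero in $z$ when $B\ne\bar B$, and the weight vanishes when $B=\bar B$.

Replacing one observation affects only close pairs based within distance $R+1$ of its old or new location. The number of such pairs has second moment $O(\delta^d)$. The Efron–Stein inequality therefore bounds the variance by $Cna_n^4\delta^d=O(a_n^2)$. Hence $F_n^\pm(w)$ converges to (4.8).

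Let $A\to\infty$ and then $R\to\infty$. By homogeneity, $\operatorname{vol}\{h_R^\pm\le s\}=s^\kappa\operatorname{vol}\{h_R^\pm\le1\}$. Lemma 2 and (3.5) show that (4.8) tends to $w^\kappa$.

Finally take $R=k$, $\eta=1/k$ and $A$ sufficiently large depending on $k$, and let $k$ increase sufficiently slowly with $n$. This proves the assertion for rational $w$, and monotonicity gives it for all $w$. ∎

**LEMMA 5.** *For each $n$, suppose that we observe finitely many independent variables with laws $N(t+b_e,1/\tau_e)$, where $|t|\le T$ and $|b_e|\le w_e$. If $\sum_e\tau_e1\{w_e\le w\}\to w^\kappa$ for all $w>0$, then the minimax risk for $t$ tends to $r_\kappa(T)$. Replacing $w_e$ by $w_e\wedge T$ does not change this risk.*

*Proof.* Let $r_T[w]$ be the minimax risk in (3.4) under the constraints $|t|\le T$ and $|b(s)|\le w(s)$. Where $w(s)\ge T$, the choice $b(s)=-t$ makes the observations pure noise, while an estimate is free to ignore them. Thus $r_T[w]=r_T[w\wedge T]$.

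Arrange the $w_e$ in increasing order. Let $w_n(\cdot)$ take these values on consecutive intervals of lengths $\tau_e$, and let it be infinite afterwards. The finite problem has risk $r_T[w_n]$. Indeed, interval averages reproduce the finite problem, and they are sufficient when the drift is constant on each interval and zero afterwards.

Estimates may be confined to $[-T,T]$, so the loss is at most $4T^2$. The total variation distance between two white noise laws is at most the $L^2$ distance between their drifts. Clipping $b$ therefore gives

$$|r_T[w]-r_T[\bar w]|\le4T^2\|w\wedge T-\bar w\wedge T\|_2.$$

The hypothesis implies $w_n(s)\wedge T\to s^{1/\kappa}\wedge T$ pointwise, and eventually both functions equal $T$ outside a fixed bounded interval. This proves the lemma for deterministic arrays. The version in probability follows by passing to subsequences. ∎

**LEMMA 6.** *Suppose that $J_n(tb_n)\to K(t)$ for each $t>0$, where $b_n>0$ and $K$ is finite with $K(t)\to\infty$ as $t\to\infty$. Then $\mathcal R_n^{\rm lin}/b_n^2\to\sup_tt^2/\{1+K(t)\}$.*

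*Proof.* The function $J_n$ is convex and nondecreasing on $[0,\infty)$, and it vanishes at zero. The convergence is therefore locally uniform. Also

$$J_n(a)/a^2=\inf_{[m]\le L/a}\sum_i\sigma_i^{-2}\{B_i-m(X_i)\}^2$$

is nondecreasing in $a$. For $t\ge T$ it follows that $t^2/\{1+J_n(tb_n)\}\le T^2/J_n(Tb_n)$. The right side is $1+1/J_n(Tb_n)$ times the value of the left side at $t=T$. Use (3.1) and let $T\to\infty$. ∎

For the last lemma $p$ is arbitrary. Let $\Xi_n$ be the marked, magnified design. Sums over $Q$ run over the cubes of a grid of side $R$ that are contained in $[0,n^{1/d}]^d$.

**LEMMA 7.** *For fixed $t$, $R$ and $L'>0$,*

$$\frac1n\sum_Q\mathcal E(\Xi_n\cap Q;t,L')\to J^R(t,L'):=\int R^{-d}E\,\mathcal E(\Xi_x^R;t,L')\,dx.$$

*Furthermore, $\lim_{L'\downarrow0}J^R(1,L')\ge I-CR^{-d}$.*

*Proof.* The energy $\mathcal E$ is translation invariant, continuous in the marks, and at most $Ct^2$ times the number of points. The Poisson approximation and uniform integrability give convergence of the mean. Replacing one observation affects at most two cubes, so the Efron–Stein inequality gives a variance of order $1/n$.

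On a fixed cube, a function with $[g]\le L'$ is within $CL'R^p$ of a polynomial of degree $\ell$. As $L'\downarrow0$, the energy at $t=1$ therefore increases to the weighted residual sum of squares

$$\sum_i\frac{\{b_i-u_*(x)\}^2}{s_i^2}-\sup_P\frac{\{\sum_i\xi_iP(y_i)\}^2}{\sum_iP(y_i)^2/s_i^2},\qquad\xi_i=\frac{b_i-u_*(x)}{s_i^2}.$$

Given the locations, the $\xi_i$ are independent, bounded and centered. The supremum is at most a constant times the squared Euclidean projection of $(\xi_i)$ on a space of bounded dimension determined by the locations. Its expectation is thus at most $C$. Taking expectations and integrating over $x$ completes the proof. ∎

### 4.1. *Proof of Theorem 1*

Use the sequences of Lemma 4. Let $\mathcal R_n(T)$ be the minimax risk under the additional restriction $|\alpha|\le Ta_n$.

*Bounds from the contrasts.* The statistics $Z_e$ satisfy the assumptions of Lemma 5 with $(\tau_e^+,w_e^+)$. Hence

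$$\mathcal R_n(T)/a_n^2\le r_\kappa(T)+o_p(1).\tag{4.9}$$

The contrasts have disjoint supports, so Bessel's inequality gives

$$J_n(ta_n)\ge\sum_e\tau_e^+(t-w_e^+)_+^2\to\int_0^t(t-w)^2\kappa w^{\kappa-1}dw=J_\kappa(t).\tag{4.10}$$

*A least favorable family.* Fix $T$, and put $\theta_n=CT(\varepsilon A_n^p+\eta_n)\to0$ with $C$ sufficiently large. Let $|t|\le T$. For each selected pair with $B_i\ne B_j$ choose

$$|b_e|\le\{(1-\theta_n)w_e^-\}\wedge T,$$

and put $b_e=0$ for the other selected pairs. We construct $g=g^{(1)}+g^{(2)}+g^{(3)}$. With $\alpha=ta_n$ and $m$ given by (2.1), the mean of $Y_k$ is $\mu_k=a_n\{tB_k+g(x_k)/\varepsilon\}$.

By the definition of $H^-$, each selected pair has a function $g_e$ with

$$g_e(x_j)=\varepsilon b_e(B_j-B_i),\qquad[g_e]\le1-\theta_n,$$

which vanishes at every other design point and outside $x_i+U_{R_n}$. It satisfies $|D^\ell g_e|\le(1-\theta_n)R_n^\gamma$, and the supports are at least $2^{1/\gamma}R_n$ apart. By Lemma 1(b), $g^{(1)}=\sum_eg_e$ has seminorm at most $1-\theta_n$.

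Next put $g^{(2)}(x)=\sum_ek_e\phi\{A_n(x-x_i)\}$. The bump for $e$ equals one at both points of that pair and zero at every other design point. Choose $|k_e|\le CT\varepsilon$ so that $\mu_i/\sigma_i^2+\mu_j/\sigma_j^2=0$. Then $[g^{(2)}]\le CT\varepsilon A_n^p$.

Finally, Lemma 3(a) supplies $g^{(3)}$ with $[g^{(3)}]\le CT\eta_n$. It takes the value $-\varepsilon tB_k$ at $x_k$ when $k\in\mathcal G$ belongs to no selected pair, and it vanishes at all other design points.

Thus $[g]\le1$, so $m$ is admissible. On each selected pair,

$$\mu_j-\mu_i=a_n(t+b_e)(B_j-B_i),\qquad\mu_i/\sigma_i^2+\mu_j/\sigma_j^2=0.$$

All other means vanish, except at the $o_p(a_n^{-2})$ indices counted in Lemma 3(b), where $|\mu_k|\le CTa_n$. Setting these exceptional means to zero changes the conditional law of the responses by $o_p(1)$ in total variation, uniformly in $t$ and the $b_e$.

After that change, the variables $(Y_j-Y_i)/\{a_n(B_j-B_i)\}$, over selected pairs with $B_i\ne B_j$, are sufficient. This is because the precision-weighted mean of a pair is independent of its difference and has a fixed law. These variables are independent with laws $N(t+b_e,1/\tau_e^-)$. Since the normalized loss may be taken to be bounded, Lemmas 4 and 5 give

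$$\mathcal R_n/a_n^2\ge\mathcal R_n(T)/a_n^2\ge r_\kappa(T)-o_p(1).\tag{4.11}$$

Taking $T=t$ and $b_e=-[\{(1-\theta_n)w_e^-\}\wedge t]$ also gives

$$J_n(ta_n)\le\sum_k\mu_k^2/\sigma_k^2=\sum_e\tau_e^-\{t-(1-\theta_n)w_e^-\}_+^2+o_p(1)\to J_\kappa(t).$$

With (4.10), this proves the limit of $J_n$. The limit of $\Pi_n$ follows from (3.2).

*Linear estimates.* The function $t^2/\{1+J_\kappa(t)\}$ has its maximum $\kappa t_\kappa^2/(\kappa+2)$ at $t_\kappa$. Lemma 6 gives the limit of $\mathcal R_n^{\rm lin}$. The maximum bias of $\hat\alpha/a_n$ is at most

$$\frac{\int w(t_\kappa-w)_+\,dF_n^+}{\int(t_\kappa-w)_+\,dF_n^+}\to\frac{\kappa t_\kappa}{\kappa+2},$$

and its variance is

$$\frac{\int(t_\kappa-w)_+^2\,dF_n^+}{\{\int(t_\kappa-w)_+\,dF_n^+\}^2}\to\frac{2\kappa t_\kappa^2}{(\kappa+2)^2}.$$

The square of the first limit and the second limit add to $\kappa t_\kappa^2/(\kappa+2)$, as required. Together with (4.11), this also shows that $r_\kappa<\infty$.

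*Removing the restriction on $\alpha$.* Fix $0<v<1$. With independent standard normal variables $\zeta_i$, set

$$Y_i^{(1)}=Y_i+\sigma_i\zeta_i\sqrt{(1-v)/v},\qquad Y_i^{(2)}=Y_i-\sigma_i\zeta_i\sqrt{v/(1-v)}.$$

Given the design, these are independent samples with the original means and with variances $\sigma_i^2/v$ and $\sigma_i^2/(1-v)$. For the second sample, (3.5) gives the scale $\bar a_n=(1-v)^{-1/(\kappa+2)}a_n$.

Let $\alpha_1$ be the estimate (2.3) computed from $Y^{(1)}$ with the original weights. It is conditionally normal. Hence, with probability tending to one, $E_n(\alpha_1-\alpha)^4\le Ca_n^4/v^2$ uniformly in $(\alpha,m)$.

Apply the estimate underlying (4.9), confined to $[-T\bar a_n,T\bar a_n]$, to the responses $Y_i^{(2)}-\alpha_1B_i$, and add $\alpha_1$. If $|\alpha_1-\alpha|\le T\bar a_n$, then (4.9) applies conditionally on $\alpha_1$. Otherwise the final error is at most $2|\alpha_1-\alpha|$. The maximum risk is therefore at most

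$$\bar a_n^2\{r_\kappa+o_p(1)\}+Ca_n^2/(vT)^2.$$

Averaging the estimate over the $\zeta_i$ does not increase its risk. Let $T\to\infty$ and then $v\to0$. With (4.11), this proves $\mathcal R_n/a_n^2\to r_\kappa$. Positivity of $r_\kappa$ follows from (3.1). ∎

### 4.2. *Proof of Theorem 2*

When $p=d/2$, the substitution $m(x)=n^{-1/2}g(n^{1/d}x)$ preserves the seminorm. Thus

$$J_n(tn^{-1/2})=n^{-1}\mathcal E(\Xi_n;t,L).$$

The energy is nonnegative and superadditive over disjoint point sets. In particular,

$$E\,\mathcal E(\Xi_x^{R'};t,L)\ge\lfloor R'/R\rfloor^dE\,\mathcal E(\Xi_x^R;t,L).$$

So the limit in (3.6) exists and equals the supremum over $R$. It is at most $Ct^2$, and $J^R(t,L)\to J(t)$ by dominated convergence. Superadditivity and Lemma 7 give

$$J_n(tn^{-1/2})\ge J(t)-o_p(1).$$

For the reverse inequality we join near-minimizers on different cubes. In this step constants may depend on $t$. Let $k$ be a large integer, and put $R=k^6$, $S=k^5$ and $\rho=k^4$. Call a grid cube $Q$ *good* if all $k^{2d}$ cubes of side $\rho$ in its natural subdivision are regular.

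On a good cube choose $g_Q$ with $[g_Q]\le L$ whose energy is within one of $\mathcal E(\Xi_n\cap Q;t,L)$. Comparison with the zero function gives $\sum_{x_i\in Q}g_Q(x_i)^2\le CR^d$. Since $(R/\rho)^{d/2}\le\rho^p$, Lemma 1(c) yields

$$\sup_Q|D^jg_Q|\le C\rho^{p-j}\le Ck^{-\gamma}S^{p-j},\qquad j\le\ell.$$

Take a cutoff $\chi_Q$ as in Lemma 1(a), supported in $Q$, that vanishes within distance $S$ of the boundary and equals one beyond distance $2S$. By Lemma 1(a,b), the function

$$g=(1+Ck^{-\gamma})^{-1}\sum_{Q\text{ good}}\chi_Qg_Q$$

satisfies $[g]\le L$.

At a point of a good cube, $g(x_i)=\vartheta_ig_Q(x_i)$, where $\vartheta_i=\chi_Q(x_i)/(1+Ck^{-\gamma})$. Put $\vartheta_i=0$ at all other design points. Convexity gives

$$\{tB_i-\vartheta_ig_Q(x_i)\}^2\le\{tB_i-g_Q(x_i)\}^2+(1-\vartheta_i)t^2B_i^2.$$

Consequently

$$J_n(tn^{-1/2})\le\frac1n\sum_Q\mathcal E(\Xi_n\cap Q;t,L)+R^{-d}+\frac Cn\sum_i(1-\vartheta_i).$$

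The cutoff layers occupy a fraction $O(1/k)$ of the volume, and incomplete cubes occupy a fraction $o(1)$. By (4.1) and the Cauchy–Schwarz inequality, the expected fraction of points in cubes that are not good is at most $Ck^d\exp(-ck^{4d})$. The last term above therefore has expectation at most $Ck^{-\gamma}+o(1)$. Apply Lemma 7 and let $k\to\infty$. This proves $J_n(tn^{-1/2})\to J(t)$, and (3.2) gives the limit of the power.

Since $J(t)/t^2\ge J^R(1,L/t)$ for every $R$, Lemma 7 implies $\liminf_{t\to\infty}J(t)/t^2\ge I>0$. Lemma 6 now gives the limit of $n\mathcal R_n^{\rm lin}$, and this limit is finite.

It remains to prove the strict loss of efficiency. Call a point of $\Xi_x^R$ *isolated* if no other point lies within distance one. Consider

$$g(y)=tu_*(x)+c_1\sum_{y_i\text{ isolated}}\operatorname{sign}\{b_i-u_*(x)\}\,\phi\{2(y-y_i)\}.$$

By Lemma 1(b), $[g]\le L$ for some $c_1>0$ independent of $t$, $x$ and $R$. Isolation is independent of the marks and has probability at least $\exp\{-f_1\operatorname{vol}(U_1)\}$. Expanding the energy of $g$ gives

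$$J(t)\le t^2I-ct\,E|B-u_*(X)|+C,$$

with $c$ and $C$ independent of $t$. Condition 3 makes the expectation positive. Hence $\pi^2+J(t)<t^2I$ for a sufficiently large fixed $t$. Inequality (3.3) with $a=tn^{-1/2}$ completes the proof. ∎

### 4.3. *Proof of Theorem 3*

The same substitution now gives $J_n(tn^{-1/2})=n^{-1}\mathcal E(\Xi_n;t,L_n)$, where $L_n=Ln^{1/2-p/d}\to0$. For fixed $L'>0$ and $R$, superadditivity and Lemma 7 bound this below by $J^R(t,L')-o_p(1)$. Letting $L'\downarrow0$ and then $R\to\infty$ gives the lower bound $t^2I-o_p(1)$.

For the upper bound, let $v$ be smooth with compact support. The function $m=tn^{-1/2}v$ is admissible for large $n$, so

$$J_n(tn^{-1/2})\le t^2E\frac{\{B-v(X)\}^2}{\sigma^2(B,X)}+o_p(1).$$

Approximating $u_*$ by $v$ in $L^2$ proves $J_n(tn^{-1/2})\to t^2I$.

Lemma 6 gives $n\mathcal R_n^{\rm lin}\to I^{-1}$. Finally, (3.3) gives $n\mathcal R_n\ge t^2/(\pi^2+t^2I)-o_p(1)$ for every $t$. Since $\mathcal R_n\le\mathcal R_n^{\rm lin}$, letting $t\to\infty$ proves $n\mathcal R_n\to I^{-1}$. ∎

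## REFERENCES

[1] Armstrong, T. B., and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

[2] Armstrong, T. B., and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* **89** 1141–1177.

[3] Aronow, P. M., and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[4] Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* **60** 567–596.

[5] Dal Maso, G., and Modica, L. (1986). Nonlinear stochastic homogenization and ergodic theory. *J. Reine Angew. Math.* **368** 28–42.

[6] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

[7] Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.* **21** 196–216.

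[8] Fefferman, C. (2005). A sharp form of Whitney's extension theorem. *Ann. of Math.* **161** 509–577.

[9] Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[10] Hamilton, S. A., and Truong, Y. K. (1997). Local linear estimation in partly linear models. *J. Multivariate Anal.* **60** 1–19.

[11] Heckman, N. E. (1988). Minimax estimates in a semiparametric model. *J. Amer. Statist. Assoc.* **83** 1090–1096.

[12] Hirshberg, D. A., and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49** 3206–3227.

[13] Kong, J. (2025). On the asymptotics of the minimax linear estimator. arXiv:2510.16661.

[14] Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pp. 335–421. Institute of Mathematical Statistics.

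[15] Sacks, J., and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6** 1122–1137.

[16] Speckman, P. (1988). Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. Ser. B* **50** 413–436.

[17] Steele, J. M. (1997). *Probability Theory and Combinatorial Optimization*. SIAM, Philadelphia.

[18] Wang, L., Brown, L. D., and Cai, T. T. (2011). A difference based approach to the semiparametric partial linear model. *Electron. J. Statist.* **5** 619–641.
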